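\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dbf}{\mathit{dbf}}

\title{Memory-Optimal Online Keep-in-Core Scheduling of\\ Partitioned 3-Phase Tasks with Constant Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 3-phase task copies its code and data into the local memory of a core, computes there, and writes its results back over a shared bus. Under keep-in-core preemption, a preempted job stays in local memory, so preemption buys schedulability at the cost of space. Preemption thresholds control this trade-off, but it has not been known how their memory requirement compares with that of the best possible scheduler.

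We answer this question for sporadic constrained-deadline tasks with a given mapping to $m$ cores. Thresholds alone can be far from optimal: with any work-conserving bus arbiter, any priorities and thresholds, and any constant speedup, they can need $\Omega(\log m)$ times the optimal memory. The gap disappears once a gate is placed in front of the bus. If any online keep-in-core scheduler meets all deadlines at unit speed, then gated preemption thresholds meet all deadlines on cores and a bus that are faster by an absolute constant, and use \emph{no more local memory on any core}. The constant is 64 for non-preemptive memory phases, and 5100 for memory phases that other cores may preempt. The configuration is computed in quadratic time and gives each task a static address. For implicit deadlines, twice these speeds also match every offline schedule table.
\end{abstract}

\noindent\textbf{Keywords:} 3-phase model, preemption thresholds, local memory, speedup factor

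\section{Introduction}

The 3-phase model makes multi-core execution predictable by confining all shared-memory traffic of a job to a read phase and a write phase, which are serialized on the bus \cite{pellizzoni,durrieu}. In between, the job works in a small core-local memory. With the \emph{keep-in-core} preemption method, a job occupies this memory until it completes, and nested preemptions can quickly exhaust it.

Thilakasiri and Becker \cite{source} proposed preemption thresholds for this setting. They analyze two bus arbiters, one based on task priorities and one on core priorities, and show experimentally that thresholds save much of the memory needed by fully preemptive scheduling. Their work leads to a more basic question. \emph{How much local memory does a set of 3-phase tasks really need, and can preemption thresholds attain that amount?} A general scheduler can decide each preemption from the current state, reserve the bus in advance, or leave resources idle. It is not evident that one static number per task can compete with this.

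The difficulty is that the bus couples the memories of different cores. A job frees its memory only after its write phase. If many cores reach their write phases together, even a short job stays resident for a long time. Urgent local jobs must then preempt it, which costs memory, or wait for it, which costs deadlines. We show that no work-conserving arbiter lets thresholds avoid this problem. We then solve it by delaying bus requests at a \emph{gate}, which charges a job for its write phase already when it asks to read.

The resulting answer is simple. Call a sequence of tasks on one core a \emph{forced chain} if the relative deadline of each task is shorter than the execution time of its predecessor. At unit speed, every online scheduler that meets all deadlines needs room for the heaviest forced chain. With constant speedup, that much room is enough.

This paper makes the following contributions, all for sporadic tasks under keep-in-core preemption.
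\begin{itemize}
\item \emph{Memory optimality} (Theorem~\ref{thm:main}). For constrained deadlines and any given mapping, gated thresholds match the memory of every correct unit-speed online scheduler, on all cores simultaneously. Speed 64 suffices for non-preemptive memory phases and speed 5100 for preemptive ones, whatever the number of cores and the task parameters. For implicit deadlines, twice these speeds match offline tables (Corollary~\ref{cor:table}).
\item \emph{A mapping algorithm} (Theorem~\ref{thm:map}). For implicit deadlines and non-preemptive memory phases, we compute a mapping in polynomial time. At speed $64(2+1/\varepsilon)$ it needs at most $2+\varepsilon$ times the per-core memory of any correct unit-speed online scheduler, even one that chooses a core for each job at run time.
\item \emph{A lower bound without the gate} (Theorem~\ref{thm:ungated}). For a given mapping, threshold schedulers with a work-conserving bus can need speed $\Omega(m)$ to match the optimal memory, and can lose a factor $\Omega(\log m)$ in memory at any constant speed. This includes both schedulers of \cite{source}.
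\end{itemize}
The constants are large and have not been optimized. The results show which losses are inherent in the model, and we make no claim about average-case performance.

\section{Related Work}

Preemption thresholds were analyzed by Wang and Saksena \cite{wang}, and they reduce the size of a shared stack in the sense of Baker \cite{baker}. Ghattas and Dean \cite{ghattas} show that, on one processor with given priorities, maximal thresholds minimize the stack among all schedulable threshold assignments. Gai et al.\ \cite{gai} and Zeng et al.\ \cite{zeng} optimize further parameters, such as the mapping and the priorities. These works optimize within a family of threshold schedulers, and their tasks have no memory phases. Static stack addresses were obtained by Altmeyer et al.\ \cite{altmeyer}, and we use the same longest-path layout.

For phased tasks, Schw\"aricke et al.\ \cite{schwaricke} analyze core-priority arbitration and Arora et al.\ \cite{arora} analyze task-priority arbitration. The closest work is \cite{source}, from which we take the task model, the two kinds of memory phases, and the use of preemption chains to measure memory. It gives no guarantee relative to an optimal scheduler.

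Speedup factors \cite{kp} are a standard form of such a guarantee. Huang et al.\ \cite{mirror} prove a factor of 7 for partitioned tasks that share a resource such as a bus. Their jobs suspend during accesses, and the memory held by preempted jobs is not limited. Thekkilakattil et al.\ \cite{thekkilakattil} and Davis et al.\ \cite{davis} bound the speed needed to limit or forbid preemption on one processor. Their bounds grow with the ratio of the longest non-preemptive region to the shortest deadline. Our threshold rule applies this idea to each pair of tasks. To our knowledge, no earlier result bounds both speed and local memory against arbitrary schedulers on a platform with a shared bus.

Our gates are variants of token-bucket and sliding-window regulators (see \cite{cruz}). Regulating memory traffic is also the idea behind MemGuard \cite{memguard}, which gives a budget to each core. Our gates are shared by all cores, serve requests by urgency, and charge for write phases in advance.

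\section{System Model}

The platform has $m$ identical cores, each with a private local memory, and one bus to main memory.

\subsection{Application Model}

There are $n$ independent sporadic tasks. Task $\tau_i$ has a minimum inter-arrival time $T_i$, a relative deadline $D_i\le T_i$ and a memory footprint $M_i>0$. Deadlines are \emph{implicit} if $D_i=T_i$ for all $i$. Each job runs a read, an execution and a write phase, in this order, of lengths $r_i,e_i,w_i>0$. We write $C_i=r_i+e_i+w_i$ and assume $C_i\le D_i$. At speed $s$, a phase of length $x$ needs a positive time of at most $x/s$. The speed applies to the cores and to the bus. The symbols $r_i,e_i,w_i,C_i$ always denote unit-speed values.

Except in Section~\ref{sec:map}, the mapping is given, and $\Gamma_p$ is the set of tasks on core $p$. Cores without tasks are ignored. With $n_i(t)=\max\{0,\lfloor (t-D_i)/T_i\rfloor+1\}$, the demand bound functions \cite{baruah} of core $p$ and of the bus are
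\[
\dbf_p(t)=\sum_{\tau_i\in\Gamma_p}n_i(t)\,C_i,
\qquad
\dbf^{mem}(t)=\sum_{i=1}^n n_i(t)\,(r_i+w_i).
\]
They bound the work of the jobs whose releases and deadlines lie in an interval of length $t$. Both are attained by synchronous periodic releases.

\subsection{Execution Model}

An execution phase needs only its core. A memory phase needs its core and the bus, and the bus serves one phase at a time. A job can be preempted during its execution phase or between phases. A memory phase that has begun keeps its core until it ends. As in \cite{source}, there are two variants.
\begin{itemize}
\item \emph{Non-preemptive memory phases} also keep the bus until they end. In this variant, $Q_p=Q$ denotes the smallest relative deadline in the whole task set.
\item \emph{Preemptive memory phases} can lose the bus to a phase of another core and continue later. In this variant, $Q_p$ denotes the smallest relative deadline in $\Gamma_p$.
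\end{itemize}
Schedulers are always compared within the same variant, and scheduling overheads are ignored.

A job of $\tau_i$ is \emph{resident}, and occupies $M_i$ units of local memory, from the beginning of its read phase to the end of its write phase. An \emph{online scheduler} is any deterministic rule whose decisions up to time $t$ depend only on the task parameters and on the events up to $t$. It may leave cores or the bus idle. A scheduler is \emph{correct} if it meets all deadlines in every legal run. The memory it \emph{uses} on core $p$ is the largest total footprint that is ever resident there. In lower-bound arguments, all phases take their full time.

\begin{definition}[Forced chain]
A sequence of tasks $\tau_{i_1},\dots,\tau_{i_k}$ is a \emph{forced chain} if $D_{i_{l+1}}<C_{i_l}$ for all $l<k$. Its weight is $\sum_l M_{i_l}$. The largest weight of a forced chain in $\Gamma_p$ is $S^*_p$.
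\end{definition}

\section{Gated Preemption Threshold Scheduling}
\label{sec:gpts}

This section defines the part of gated preemption threshold scheduling (GPTS) that is common to both variants. It then reduces the timing analysis to a single property of the gate.

\subsection{Admissible Task Sets}

For $\tau_i\in\Gamma_p$, let $\Lambda_i=\max\{C_i,Q_p\}$, so that $Q_p\le\Lambda_i\le D_i$. The numbers $D_i$ and $\Lambda_i$ are called \emph{levels}.

\begin{definition}[Admissibility]
A mapped task set is \emph{admissible} if
\begin{itemize}
\item[(A1)] $r_i,w_i\le Q_p$ for every core $p$ and every $\tau_i\in\Gamma_p$;
\item[(A2)] $\dbf_p(2L)\le 2L$ for every core $p$ and every level $L$;
\item[(A3)] $\dbf^{mem}(8L/3)\le 8L/3$ for every level $L$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:adm}
A task set that has a correct online scheduler at unit speed is admissible.
\end{lemma}
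\begin{proof}
Synchronous periodic releases give (A2) and (A3). For (A1) we use the classical blocking argument of \cite{jeffay}. Let $x\in\{r_i,w_i\}$, and let $\tau_j$ be the task that defines $Q_p$. The case $j=i$ is trivial. Otherwise, release a single job of $\tau_i$ and let $t$ be the time at which the phase of length $x$ begins. Release $\tau_j$ at $t+\epsilon$, where $0<\epsilon<\min\{x,C_j\}$. In both variants this job cannot begin before $t+x$. Hence $x+C_j\le\epsilon+D_j$, and $x\le D_j=Q_p$.
\end{proof}

From here to the end of Section~\ref{sec:pre}, the task set is assumed to be admissible.

\subsection{Selecting Priorities and Preemption Thresholds}

Each core uses distinct deadline-monotonic priorities $P_i$, with larger values for shorter deadlines. The threshold of $\tau_i\in\Gamma_p$ is
\[
\theta_i=\max\{P_j:\tau_j\in\Gamma_p,\ D_j\ge C_i\}.
\]
Then $\theta_i\ge P_i$, and for tasks on the same core
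\begin{equation}\label{eq:thr}
P_j>\theta_i\iff D_j<C_i .
\end{equation}

A job is \emph{pending} from its release to its completion. It \emph{starts} when the gate grants its read phase, and it is \emph{active} from then until it completes. The most recently started active job of a core is its \emph{top job}. A core that is not locked applies the usual \emph{threshold rule}. It selects the highest-priority pending job that has not started, provided that there is no top job or that this priority exceeds the top job's threshold. Otherwise it selects the top job. The active jobs of a core thus form a stack, in which the priority of each job exceeds the thresholds of all jobs below it.

\subsection{Requesting the Bus}

If the selected job is in its execution phase, the core executes it. Otherwise the core opens an \emph{attempt} for the job's next memory phase. The core is \emph{locked} until the attempt is granted or times out. After a grant, it stays locked until the memory phase ends. After a timeout, it applies the threshold rule again. Under both of our gates, an attempt on core $p$ times out after at most $Q_p/3$ time units.

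A read attempt of $\tau_i$ has \emph{key} $D_i$, and a write attempt has key $\Lambda_i$. A short job therefore becomes urgent once it holds memory, even if its deadline is far away. The open attempt with the smallest key is the \emph{head}, with ties broken by core index. Only the head can be granted.

Simultaneous events are processed one at a time, releases first, and time advances only when no grant is possible. Timeouts take finitely many positive values, so a bounded interval contains finitely many events.

\subsection{Level-$L$ Windows}

For a level $L$, an attempt and its grant are called \emph{urgent} if the key is at most $L$. An \emph{urgent period} begins when an urgent attempt opens while no other is open. It ends with the next event that leaves none open, and it may have length zero. Every urgent attempt lies within one urgent period, and a grant belongs to an urgent period exactly if it is urgent.

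\begin{definition}[Level-$L$ window]
Let $L\ge Q_p$ be a level. An interval $[a,b)$ of length at most $2L/3$ is an \emph{$L$-window} of core $p$ if, throughout the interval, the core is
\begin{itemize}
\item[(i)] running an execution phase, or
\item[(ii)] locked by an open urgent attempt, or
\item[(iii)] locked by a granted memory phase,
\end{itemize}
and it spends at most $3L/s$ time in state (i). The window is \emph{full} if $b-a=2L/3$.
\end{definition}

\begin{lemma}\label{lem:res}
Suppose that a job of $\tau_i\in\Gamma_p$ starts at $a$ and is active throughout $[a,b)$. If $L\ge\Lambda_i$ is a level and $b-a\le 2L/3$, then $[a,b)$ is an $L$-window of $p$.
\end{lemma}
\begin{proof}
Throughout $[a,b)$, the core serves this job or a job that may preempt it. By \eqref{eq:thr}, the latter jobs have relative deadlines below $C_i\le L$. So all attempts of the core are urgent.

The successful read attempt of the job opened no earlier than $a-L/3$. At that time no unstarted job of higher priority was pending. The preempting jobs were therefore released in $[a-L/3,\,a+2L/3)$, and their deadlines are at most $a+5L/3$. By (A2), their work is at most $2L$. The job itself adds $C_i\le L$.
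\end{proof}

We bound response times and residence times together. A \emph{violation} occurs when a job of $\tau_i$ is unfinished at its deadline, or is unfinished $2\Lambda_i/3$ time units after its start. Let $t^*$ be the time of the first violation, if there is one.

\begin{lemma}\label{lem:full}
If there is a violation, then for some level $L$ some core has a full $L$-window $[a,b)$ with $b\le t^*$.
\end{lemma}
\begin{proof}
For a violation of the second kind, apply Lemma~\ref{lem:res} with $L=\Lambda_i$.

Suppose that a job of $\tau_i\in\Gamma_p$ misses its deadline at $t^*$, and let $L=D_i$. Call a job on $p$ \emph{high} if its priority is at least $P_i$, and \emph{low} otherwise. Let $t_0$ be the earliest time such that some high job is pending at every instant of $[t_0,t^*)$. Then $t_0\le t^*-L$. Put $a=t_0+L/3$ and $b=t_0+L$.

Consider a selection in $[t_0,t^*)$. If it picks an unstarted job, that job has the highest priority of all pending jobs, so it is high. If it picks the top job, that job's threshold is at least the priority of every pending job. Hence a selected low job, say of $\tau_j$, is already active and has $\theta_j\ge P_i$. By \eqref{eq:thr} we have $C_j\le L$, and so $\Lambda_j\le L$. Attempts opened before $t_0$ close before $a$. It follows that the core is in one of the states (i)--(iii) throughout $[a,b)$.

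No low job starts in $[a,b)$, so all low jobs that execute there are active at $a$. There is at most one of them, because a job stacked above a threshold of at least $P_i$ is high. It contributes at most $L$ work. The high jobs that execute in $[a,b)$ were released in $[t_0,t_0+L)$ and have relative deadlines at most $L$. By (A2), they contribute at most $2L$.
\end{proof}

\begin{lemma}\label{lem:carry}
Let $[a,b)$ be an $L$-window with $b\le t^*$, and consider the jobs on all cores that receive a grant in $[a,b)$.
\begin{itemize}
\item[(a)] The sum of $r_i+w_i$ over those with $D_i\le L$ is at most $8L/3$.
\item[(b)] Those with $\Lambda_i\le L$ started after $a-2L/3$.
\end{itemize}
\end{lemma}
\begin{proof}
Each of these jobs is unfinished at some time in $[a,b)$, and no violation has occurred by then. This gives (b). It also shows that the jobs in (a) have their releases and deadlines in $[a-L,\,b+L]$. This interval has length at most $8L/3$, so (A3) applies.
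\end{proof}

By Lemma~\ref{lem:full}, it remains to design gates that rule out full windows.

\section{Response Time Analysis for Non-Preemptive Memory Phases}
\label{sec:np}

\subsection{The Credit Gate}

The gate holds a bucket of capacity $5Q$, which is initially empty. The bucket fills at rate $4s$ \emph{while the bus is idle}. A read attempt of $\tau_i$ has \emph{charge} $2r_i+3w_i$, and a write attempt has charge $2w_i$. By (A1), no charge exceeds the capacity.

The head is granted as soon as the bus is idle and the bucket holds its charge. The charge is then removed, and the phase runs at once. Attempts time out after $Q/3$.

\subsection{Bounding Inter-Core Blocking}

The danger is that credit collected while urgent attempts wait is later spent on non-urgent ones. The next lemma shows that this can happen only after a timeout.

\begin{lemma}\label{lem:gain}
If no urgent attempt times out in an urgent period, then the bucket holds no more at the end of the period than at its beginning. Consequently, the urgent periods that lie completely in an interval of length $\ell$ have a total net gain of at most $15\ell$.
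\end{lemma}
\begin{proof}
The first claim is clear if the content never rises during the period. Otherwise, let $t$ be the end of the last interval in the period during which it rises. Just before $t$, the bus is idle and the head is an urgent attempt whose charge exceeds the content. So the content reached at $t$ is at most this charge. The attempt does not time out, so it is granted within the period. Since nothing is added after $t$, this grant empties the bucket, which then stays empty until the period ends.

A period that contains an urgent timeout has length at least $Q/3$. The interval contains at most $3\ell/Q$ such periods, and each gains at most $5Q$.
\end{proof}

For an $L$-window, let $I$ and $X$ be the times for which the bus is idle inside and outside urgent periods, respectively. Let $Z^{u}$ and $Z^{n}$ be the total charges of the urgent and the non-urgent grants made in the window, on all cores.

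\begin{lemma}\label{lem:credit}
In every $L$-window,
\[
sX\le 3L,\qquad sI\le Z^{u}/4+5L,\qquad Z^{n}\le 27L .
\]
\end{lemma}
\begin{proof}
Let $\ell\le 2L/3$ be the length of the window, and recall that $Q\le L$. When the bus is idle outside an urgent period, the core of the window is in neither state (ii) nor state (iii). This gives the first bound.

When the bus is idle inside an urgent period, the content is below the head's charge, so the bucket does not overflow. The net gain during urgent periods is therefore exactly $4sI-Z^{u}$. At most two periods are cut by the ends of the window, and each of these pieces gains at most $5Q$. By Lemma~\ref{lem:gain},
\[
4sI-Z^{u}\le 10Q+15\ell\le 20L .
\]

For the third bound, consider the events from the first to the last non-urgent grant in the window. No urgent period is cut by the ends of this stretch. The bucket begins with at most $5Q$. It has a net gain of at most $15\ell$ over the urgent periods, and it receives at most $4sX$ outside them. Its content is never negative, so
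\[
Z^{n}\le 5Q+15\ell+4sX\le 5L+10L+12L=27L. \qedhere
\]
\end{proof}

The bound on $Z^n$ depends neither on the number of cores nor on the number of local memory phases that can be blocked.

\subsection{Bounding the Response Time}

\begin{theorem}\label{thm:np}
For an admissible task set with non-preemptive memory phases, GPTS with the credit gate is correct at every speed $s\ge 64$.
\end{theorem}
\begin{proof}
Suppose that there is a violation, and take the full $L$-window $[a,b)$ of Lemma~\ref{lem:full}. In this window the bus is idle for time $X+I$. Otherwise it serves the phases granted in the window and at most one earlier phase, whose length is at most $Q\le L$.

Define the \emph{cost} of a grant as the length of its phase, plus a quarter of its charge if the grant is urgent. Let $F$ be the total cost of the grants in the window. By Lemma~\ref{lem:credit},
\begin{equation}\label{eq:np}
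s\cdot\frac{2L}{3}\le 3L+5L+L+F .
\end{equation}
We divide the grants into three groups.

\smallskip\noindent\textbf{1) Jobs with $D_i\le L$.} The two grants of such a job cost at most
\[
r_i+w_i+\tfrac14(2r_i+5w_i)\le\tfrac94(r_i+w_i).
\]
By Lemma~\ref{lem:carry}(a), this group costs at most $6L$.

\smallskip\noindent\textbf{2) Non-urgent grants, and urgent writes of jobs with $D_i>L$ that start in the window.} A non-urgent write costs $w_i$, which is half its charge. The read of a job with $D_i>L$ is non-urgent. Together with an urgent write of the same job, it costs $r_i+\frac32w_i$, which is half the charge of the read. So this group costs at most $Z^{n}/2\le 27L/2$.

\smallskip\noindent\textbf{3) Urgent writes of jobs with $D_i>L$ that started before $a$.} These jobs have $\Lambda_i\le L$. If there are any, take the one that started first, say at time $a_0$ on core $q$. By Lemma~\ref{lem:carry}(b) we have $a-a_0<2L/3$. By Lemma~\ref{lem:res}, $[a_0,a)$ is then an $L$-window of $q$. The reads of all jobs in this group are non-urgent grants in that window. By Lemma~\ref{lem:credit}, their charges total at most $27L$. Each write costs $\frac32w_i$, which is at most half the charge of its read. So this group costs at most $27L/2$.

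\smallskip
Hence $F\le 33L$, and \eqref{eq:np} gives $2s/3\le 42$. This contradicts $s\ge 64$.
\end{proof}

\section{Response Time Analysis for Preemptive Memory Phases}
\label{sec:pre}

In this variant, a memory phase on one core can be arbitrarily longer than the deadlines on another. A bucket large enough for the long phases would let through bursts of short ones. The gate must instead smooth the traffic at all time scales at once.

\subsection{The Look-Back Gate}

Charges are now measured in time units. A read attempt of $\tau_i$ has charge $\max\{r_i,w_i\}/33$, and a write attempt has charge $w_i/810$.

A head with charge $c$ is granted at time $t$ if the charges granted so far in $(t-c,\,t]$ total at most $c$. The bus need not be idle. An attempt with charge $c$ times out after $2c$, which is at most $Q_p/3$ by (A1). Granted phases share the bus preemptively by distinct fixed core priorities, and cores with smaller $Q_p$ have higher priority.

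For a level $L$, put $c_L=L/33$. By (A1), every attempt on a core $q$ with $Q_q\le L$ has charge at most $c_L$. Keys on core $q$ are at least $Q_q$, so this covers every attempt of every job with $\Lambda_i\le L$, and in particular every urgent attempt.

\subsection{Bounding Inter-Core Interference}

\begin{lemma}\label{lem:smooth}
In an interval of length $y$, the grants whose charge is at most $\bar c$ have total charge at most $2(y+\bar c)$.
\end{lemma}
\begin{proof}
Take the last of these grants, say at time $t$ with charge $c$. By the grant rule, this grant and the earlier ones in $(t-c,\,t]$ have total charge at most $2c$. Remove them and repeat. The intervals $(t-c,\,t]$ obtained in this way are disjoint. They lie in the given interval extended to the left by $\bar c$.
\end{proof}

\subsection{Bounding the Delay at the Gate}

Attempts can time out and can displace each other as the head. The next lemma shows that waiting can nevertheless be charged to urgent grants that actually take place.

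\begin{lemma}\label{lem:wait}
Let $Z^{u}$ be the total charge of the urgent grants in $[a,b)$. Then urgent periods cover at most $2Z^{u}+2c_L$ time units of $[a,b)$.
\end{lemma}
\begin{proof}
Consider the part of one urgent period that lies in $[a,b)$, with endpoints $u<v$. Let $Z$ be the charge granted in this part. Let $c^*\le c_L$ be the largest charge of an urgent attempt that is open in it. We claim that
\begin{equation}\label{eq:cover}
v-u\le Z+c^* .
\end{equation}
This is clear if $v\le u+c^*$. Otherwise, let $u+c^*<t<v$. After the events at $t$, the head is urgent, has some charge $c\le c^*$, and cannot be granted. So the charges granted in $(t-c,\,t]$ exceed $c$, and these grants belong to the part. Move to $t-c$, and repeat as long as the current time exceeds $u+c^*$. The process stops, because charges take finitely many positive values. Its intervals are disjoint and cover $(u+c^*,\,t]$, so $Z\ge t-u-c^*$. Letting $t$ tend to $v$ proves \eqref{eq:cover}.

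Now suppose that the period is not cut by $a$ or $b$. Then the attempt with charge $c^*$ opens and closes within it. If this attempt is granted, then $c^*\le Z$. If it times out, then $c^*\le (v-u)/2$. In both cases \eqref{eq:cover} gives $v-u\le 2Z$.

At most two periods are cut, and for these \eqref{eq:cover} gives $v-u\le Z+c_L$. Summing over all periods proves the lemma.
\end{proof}

\subsection{Bounding the Response Time}

\begin{theorem}\label{thm:pre}
For an admissible task set with preemptive memory phases, GPTS with the look-back gate is correct at every speed $s\ge 5100$.
\end{theorem}
\begin{proof}
Suppose that there is a violation, and take the full $L$-window $[a,b)$ of Lemma~\ref{lem:full}, on core $p$. The core spends at most $3L/s$ time in state (i).

\smallskip\noindent\textbf{State (ii).} Urgent reads belong to jobs with $D_i\le L$. By Lemma~\ref{lem:carry}(a), their charges total at most $8L/99$.

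Urgent writes belong to jobs with $\Lambda_i\le L$. By Lemma~\ref{lem:carry}(b), the reads of these jobs were granted in $(a-2L/3,\,b)$, each with charge at most $c_L$. By Lemma~\ref{lem:smooth}, these read charges total at most $2(4L/3+L/33)=90L/33$. The lengths of the urgent writes therefore total at most $90L$, and their charges at most $L/9$.

Hence $Z^{u}\le 19L/99$. By Lemma~\ref{lem:wait}, the time in state (ii) is at most
\[
\frac{38L}{99}+\frac{2L}{33}=\frac{4L}{9}.
\]

\smallskip\noindent\textbf{State (iii).} Let $H$ consist of $p$ and the cores of higher bus priority. Whenever a core in $H$ has a granted unfinished phase, the bus serves a core in $H$. All charges on these cores are at most $c_L$, and a phase with charge $c$ has length at most $810c$. By Lemma~\ref{lem:smooth}, the phases granted to $H$ in an interval of length $y$ need at most $1620(y+c_L)/s$ bus time.

Let $a_0\le a$ be the earliest time such that the bus serves $H$ throughout $[a_0,a)$. All phases granted to $H$ before $a_0$ are complete at $a_0$. Since $s\ge 1620$, the time for which the bus serves $H$ in $[a,b)$ is at most
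\[
\frac{1620\,(b-a_0+c_L)}{s}-(a-a_0)\le\frac{1620}{s}\Big(\frac{2L}{3}+\frac{L}{33}\Big)<\frac{1130L}{s}.
\]
This bounds the time in state (iii).

\smallskip
Adding the three states gives $2/3\le 4/9+1133/s$. So $s\le 5098.5$, a contradiction.
\end{proof}

\section{Memory Requirement Analysis}
\label{sec:mem}

\subsection{The Memory Used by GPTS}

Define the address of $\tau_j\in\Gamma_p$ by
\begin{equation}\label{eq:addr}
A_j=\max\big(\{0\}\cup\{A_i+M_i:\tau_i\in\Gamma_p,\ D_j<C_i\}\big).
\end{equation}
Since $D_j<C_i$ implies $D_j<D_i$, the addresses can be computed in order of decreasing deadline.

\begin{lemma}\label{lem:upper}
Under GPTS, every job of $\tau_j\in\Gamma_p$ can be placed at $[A_j,\,A_j+M_j)\subseteq[0,S^*_p)$ without overlapping another resident job.
\end{lemma}
\begin{proof}
By induction, $A_j+M_j$ is the largest weight of a forced chain in $\Gamma_p$ that ends in $\tau_j$. It is therefore at most $S^*_p$. Resident jobs are active. If a job of $\tau_j$ lies above a job of $\tau_i$ on the stack, then $P_j>\theta_i$. So $D_j<C_i$ by \eqref{eq:thr}, and $A_j\ge A_i+M_i$.
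\end{proof}

\subsection{The Memory Needed by Any Scheduler}

\begin{lemma}\label{lem:lower}
For every online scheduler that is correct at unit speed and every forced chain, there is a run in which jobs of all tasks of the chain are resident together. In particular, the scheduler uses at least $S^*_p$ on core $p$.
\end{lemma}
\begin{proof}
Number the chain $\tau_1,\dots,\tau_k$. Its deadlines strictly decrease, so its tasks are distinct. Fix $0<\epsilon<C_k/k$ and release $\tau_1$ at time $0$. For each $l$, let $t_l$ be the time at which the job of $\tau_l$ begins its read phase if nothing further is released. For $l<k$, release $\tau_{l+1}$ at $t_l+\epsilon$. This release does not change the decisions up to $t_l$. Since the scheduler is correct,
\[
t_l<t_{l+1}\le t_l+\epsilon+D_{l+1}-C_{l+1}.
\]
Summing these inequalities and using $D_{h+1}<C_h$ gives, for every $l<k$,
\[
t_k-t_l\le k\epsilon+D_{l+1}-C_k<D_{l+1}<C_l .
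\]
So none of the jobs has completed at $t_k$.
\end{proof}

\subsection{Memory Optimality}

\begin{theorem}\label{thm:main}
Let $\sigma=64$ for non-preemptive memory phases and $\sigma=5100$ for preemptive ones. Consider sporadic constrained-deadline 3-phase tasks with a given mapping, under keep-in-core preemption. Suppose that some online scheduler is correct at unit speed and uses at most $S_p$ on each core $p$. Then GPTS is correct at every speed $s\ge\sigma$ and uses at most $S^*_p\le S_p$ on each core $p$.

Admissibility, the priorities, the thresholds, the addresses and the values $S_p^*$ can be computed with $O(n^2)$ arithmetic operations.
\end{theorem}
\begin{proof}
The task set is admissible by Lemma~\ref{lem:adm}. So GPTS is correct by Theorem~\ref{thm:np} or Theorem~\ref{thm:pre}. Lemmas~\ref{lem:upper} and~\ref{lem:lower} give the memory bounds. There are at most $2n$ levels, and each level, threshold and address takes $O(n)$ operations.
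\end{proof}

This gives a test with a guarantee for both outcomes. If the task set is admissible and each $S^*_p$ fits into its core, GPTS succeeds at speed $\sigma$. Otherwise no online scheduler succeeds at unit speed.

For implicit deadlines, advance knowledge of all releases is worth at most another factor of two in speed.

\begin{corollary}\label{cor:table}
Let deadlines be implicit. Suppose that the synchronous periodic releases, with full phase lengths, have a unit-speed schedule that meets all deadlines and uses at most $S_p$ on each core $p$. Then GPTS, configured for halved phase lengths, is correct at speed $2\sigma$ for all sporadic releases and uses at most $S_p$ on each core $p$.
\end{corollary}
\begin{proof}
Let $\tau'$ be the task set with all phase lengths halved. Running $\tau'$ at speed $\sigma$ is the same as running the original tasks at speed $2\sigma$. The given schedule shows that $\tau'$ satisfies (A2) and (A3).

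In that schedule, every interval longer than $2D_j$ contains both the release and the deadline of some job of $\tau_j$. Hence no memory phase on core $p$ is longer than $2Q_p$, and $\tau'$ satisfies (A1). For the same reason, if $2D_j<C_i$, then the residence interval of each job of $\tau_i$ contains that of some job of $\tau_j$. A forced chain of $\tau'$ on core $p$ thus yields nested residence intervals, and its weight is at most $S_p$. Now apply Theorems~\ref{thm:np} and~\ref{thm:pre} and Lemma~\ref{lem:upper} to $\tau'$.
\end{proof}

\section{Selecting the Task-to-Core Mapping}
\label{sec:map}

Theorem~\ref{thm:main} holds for every mapping, including an optimal one. For implicit deadlines and non-preemptive memory phases, a good mapping can also be found efficiently. We cut the forced chains into layers, which is a weighted form of Mirsky's decomposition \cite{mirsky}.

\begin{theorem}\label{thm:map}
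Let deadlines be implicit, let memory phases be non-preemptive, and let $\varepsilon>0$ be rational. Suppose that some online scheduler, which may choose a core for each job at run time, is correct at unit speed on $m$ cores with local memory $S$ each. Then a mapping to $m$ cores and a GPTS configuration can be computed in polynomial time that are correct at speed $64(2+1/\varepsilon)$ and use at most
\[
(1+\varepsilon)S+\max_i M_i\le(2+\varepsilon)S
\]
on each core.
\end{theorem}
\begin{proof}
Periodic releases show that $\sum_i C_i/T_i\le m$ and that $\sum_i (r_i+w_i)/T_i\le 1$. For non-preemptive memory phases, the proof of (A1) in Lemma~\ref{lem:adm} does not use the mapping. Neither does the first statement of Lemma~\ref{lem:lower}. So (A1) holds, and the heaviest forced chain in the whole task set has weight $W\le mS$.

Let $\gamma=1+1/\varepsilon$ and $m'=m-\lfloor m/\gamma\rfloor\ge m/(1+\varepsilon)$. Compute $A_j$ by \eqref{eq:addr}, taking the maximum over all tasks. Put $\tau_j$ into layer $\lfloor A_jm'/W\rfloor$, which lies in $\{0,\dots,m'-1\}$. A forced chain from $\tau_i$ to $\tau_j$ within one layer has weight at most
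\[
A_j-A_i+M_j\le W/m'+M_j\le(1+\varepsilon)S+M_j .
\]

For each layer, fill fresh cores one after another, and close a core once its utilization $\sum C_i/T_i$ reaches $\gamma$. At most $\lfloor m/\gamma\rfloor$ cores are closed, and each layer leaves at most one core open. So $m$ cores suffice, and each has utilization at most $\gamma+1=2+1/\varepsilon$.

Finally, divide all phase lengths by $2+1/\varepsilon$. This creates no new forced chain. Since $n_i(t)\le t/T_i$ for implicit deadlines, the scaled task set is admissible. Theorem~\ref{thm:np} and Lemma~\ref{lem:upper} complete the proof.
\end{proof}

\section{Comparison with Ungated Schedulers}
\label{sec:ungated}

An \emph{ungated threshold scheduler} applies the threshold rule with arbitrary priorities $P_i$ and thresholds $\theta_i\ge P_i$, where a job starts when its read phase begins. Its bus arbiter is arbitrary, except that the bus is never idle while a selected job needs it. The task-priority and core-priority schedulers of \cite{source} are of this kind, under every threshold assignment. So are their variants with FIFO, deadline-based or priority-inheriting arbitration.

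\begin{theorem}\label{thm:ungated}
Let $s\ge 1$ and $m\ge 12s+1$. There is a constrained-deadline task set with unit footprints and a given mapping to $m$ cores for which the following holds in both variants.
\begin{itemize}
\item[(a)] Some online scheduler is correct at unit speed and uses memory $1$ on each core.
\item[(b)] Every ungated threshold scheduler that is correct at speed $s$ uses, on some core, more than
\[
1+\frac12\left\lfloor\frac{\log m}{\log(12s+1)}\right\rfloor .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $\rho=12s+1$ and $K=1+\lfloor\log_\rho m\rfloor\ge 2$. Each core has one task of each \emph{type} $k=1,\dots,K$, with
\[
r=1/m,\qquad e=1,\qquad w=\rho^k,\qquad D=6m\rho^k,\qquad T=6m\rho^K .
\]
A job of type $k$ has total length at most $2\rho^k$.

(a) Run one job at a time on the whole platform, without preemption and with the smallest type first. Consider a maximal interval in which jobs of type at most $k$ are pending. At most one job of a larger type runs in it, for a time of at most $2\rho^K\le 2m\rho\le 2m\rho^k$. Before $T$ time units of the interval have passed, each task releases at most one job in it. These jobs of type at most $k$ have total length at most $2m\sum_{j\le k}\rho^j<4m\rho^k$. So the interval is shorter than $6m\rho^k\le T$, and all deadlines are met.

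(b) For $k<l$, call the pair $(k,l)$ \emph{bad} on a core if the priority of its type-$k$ task does not exceed the threshold of its type-$l$ task. Let $B$ be the set of cores on which $(k,l)$ is bad. At time $0$, release the type-$l$ task on every core in $B$. No write phase is ready until after time $1/s$. Since the bus is work-conserving, all reads are complete by then.

At time $1/s$, release the type-$k$ task on every core in $B$. Each of these jobs must wait until the type-$l$ job on its core has completed. The type-$l$ writes need $|B|\rho^l/s$ bus time, so correctness requires $|B|\rho^l/s\le 6m\rho^k$. The average number of bad pairs per core is therefore at most
\[
\sum_{k<l}6s\rho^{k-l}<(K-1)\,\frac{6s}{\rho-1}=\frac{K-1}{2}.
\]
Choose a core with fewer than $(K-1)/2$ bad pairs, and discard one type from each of these pairs. More than $(K+1)/2$ types remain, and each of them may preempt all larger remaining types. Release them on this core in decreasing order of type, each during the execution phase of the previous one. They are then all resident together.
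\end{proof}

An ungated scheduler thus needs a speed above $(m-1)/12$ to match the optimal memory on all task sets. On the task sets just constructed, GPTS uses memory $1$ at a speed that does not depend on $m$.

\section{Conclusions and Future Work}

For partitioned sporadic 3-phase tasks with constrained deadlines and keep-in-core preemption, the heaviest forced chain of each core determines the local memory that online scheduling requires. This amount is necessary at unit speed. For every task set that is online schedulable at unit speed, it is also sufficient at constant speedup. Static priorities, thresholds and addresses are enough to attain it, but only if the bus arbiter may insert idle time.

We have not determined the smallest possible speedup in either variant, and we have not evaluated the gates experimentally. Two further problems remain open: an efficient mapping algorithm for constrained deadlines, and a similar characterization for schedulers that may write preempted jobs back to main memory.

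\end{document}
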